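# An Exact Condition for Lossless Steady-State Fusion Estimation from Data Packets with Disrupted Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fusion center that receives the estimates of $N$ steady-state Kalman filters in an unknown, changing order. The plant is linear and Gaussian, it is observable from every sensor (including a private sensor at the center), and no packet is lost. Xu and Li recently proved that a Bayesian fusion rule has bounded error in this model. We determine when the center can asymptotically match the centralized Kalman filter, which sees all measurements with their identities. Call two sensors confusable if their gains have the same range and this range is invariant under the system matrix. For exactly received packets in arbitrary order, the centralized error covariance is attainable if and only if confusable sensors have equal error covariances. A recursive algorithm with polynomial cost per step then converges to it exponentially fast. For i.i.d. arrangements with any known prior, we give the corresponding condition and show that the least asymptotic loss is quadratic in the covariance mismatch. We also construct a window estimator, with cost exponential in the window length, whose error is exponentially close to the minimum over all estimators.

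## 1 Introduction

Networks of smart sensors are used wherever one device cannot observe a process well enough. In a common architecture, each sensor filters its own measurements and a fusion center combines the results with weights adapted to their accuracy [2]. Applying these weights requires knowing who sent each packet. That knowledge disappears when headers are corrupted, addresses are reassigned, or identifiers are omitted.

Xu and Li [1] modelled this situation by a random permutation of the packets at every step. They proposed a Bayesian rule and a greedy rule, both acting on the current packets only. Their main theorem [1, Theorem 3.1] gives an integral expression for the error matrix $P^B$ of the Bayesian rule, together with the bound

$$\operatorname{Tr}P^B\le \operatorname{Tr}\{P_0+\tilde\Psi^\top\Psi^{-1}\tilde\Psi\}+2\|W^\top W\|_{\rm F}\operatorname{Tr}\Psi. \tag{1}$$

Here $P_0$ is the error covariance of the private estimate, and the other symbols are recalled in Section 4.3. The right side is at least $\operatorname{Tr}P_0$, so (1) proves boundedness but no gain from fusion. To our knowledge, no stronger guarantee and no converse are available for this model.

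Several older lines of work are related. When identities are known, consecutive local estimates determine the centralized estimate [3, 4] and the measurements [5, 6]. We use this classical fact unchanged. Data association methods weigh hypotheses about the origin of measurements [7], and filter stability is a known route to the near-optimality of finite windows [8]. Unlabeled sensing recovers a static vector from shuffled linear measurements [9]. These works do not decide whether anonymous local estimates are worth less than labelled ones.

Our starting point is that a Kalman update lies in the range of the gain. Two consecutive packets therefore carry an algebraic signature of their sender. Under the assumptions of Section 2, our contributions are as follows.

1. We give a recursive algorithm that needs no prior on the arrangements. Its mean square error exceeds the centralized one by $O(\delta^2)$ plus an exponentially decaying term, where $\delta$ is the largest covariance mismatch between confusable sensors (Theorem 3.3). When $\delta=0$, small errors in the packet values cause only a small loss (Theorem 3.4).
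2. For every known prior, we construct a Bayesian estimator with a window of length $T$. Its error is within an exponentially small term in $T$ of the minimum over all estimators (Theorem 4.2).
3. We bound that minimum from both sides. This yields a necessary and sufficient condition for asymptotically lossless fusion under every prior, and also under arbitrary arrangements (Theorem 4.3). The example of [1] satisfies the condition.

Section 2 formulates the problem. Sections 3 and 4 treat fusion without and with prior information. Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $X^+$ is the pseudoinverse. Symmetric matrices are ordered by positive semidefiniteness. The constants $\kappa>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on the system and, in Section 4, on the prior. The constants $\kappa_1,\kappa_2,\kappa'>0$ are *uniform*: they do not depend on the prior, and one choice serves any compact set of systems of fixed dimensions that satisfy the assumptions below.

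## 2 Problem Formulation

### 2.1 System Model

As in [1], let

$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i},\quad i=0,\dots,N, \tag{2}$$

where $x_k\in\mathbb R^n$. The noises are independent, white, zero-mean and Gaussian, with covariances $Q\ge0$ and $R_i>0$. The pair $(A,Q^{1/2})$ is controllable and every $(A,C_i)$ is observable. Sensor $0$ belongs to the center. We take each $C_i$ of full row rank. This loses nothing, because after whitening, the component of $y_{k,i}$ orthogonal to the range of $C_i$ is independent noise.

Put $J_i=C_i^\top R_i^{-1}C_i$. The steady-state local filters are

$$\hat x_{k,i}=F_i\hat x_{k-1,i}+K_iy_{k,i},\qquad K_i=P_iC_i^\top R_i^{-1},\qquad F_i=(I-K_iC_i)A, \tag{3}$$

where

$$P_i^{-1}=(AP_iA^\top+Q)^{-1}+J_i,\qquad F_i=P_i(AP_iA^\top+Q)^{-1}A. \tag{4}$$

It is standard that $P_i>0$ and that $F_i$ is Schur stable [10]. By (4), $P_i=P_j$ if and only if $J_i=J_j$.

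The centralized filter $\hat x_{k,c}$ uses all measurements. Its matrices $P_c,F_c$ satisfy (4) with $J_c=\sum_{i=0}^NJ_i$. With $M_i=P_cP_i^{-1}$, it obeys the classical identity [3, 4]

$$\hat x_{k,c}=F_c\hat x_{k-1,c}+\sum_{i=0}^NM_i(\hat x_{k,i}-F_i\hat x_{k-1,i}), \tag{5}$$

because $M_iK_i=P_cC_i^\top R_i^{-1}$. All these matrices depend continuously on the system, and $\|F_c^t\|$ decays at a uniform geometric rate on compact sets of systems.

Write $e_{k,i}=x_k-\hat x_{k,i}$ and $\theta_{k,i}=\hat x_{k,0}-\hat x_{k,i}$, and let $\theta_k$ stack $\theta_{k,1},\dots,\theta_{k,N}$. By *steady state* we mean the relations reached by filters started in the remote past:

- $x_0$ and the initial estimates are jointly zero-mean Gaussian and independent of later noises;
- the error process $(e_{k,c},e_{k,0},\dots,e_{k,N})$ is stationary;
- $e_{0,c}$ is independent of the initial estimates.

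Let $\mathcal F_k$ be generated by the initial estimates and the measurements at times $1,\dots,k$. Then $\hat x_{k,c}=\mathbb E[x_k|\mathcal F_k]$.

We use the following consequence of the Hanson–Wright inequality [11] and Gaussian concentration [12].

**(G)** Let $Y$ be centered Gaussian, of dimension at most $\kappa T$, with covariance of norm at most $\kappa$. Let $f$ be a quadratic form of norm at most $\kappa$, or a $\kappa\sqrt T$-Lipschitz function. For each fixed $s>0$, the probability that $|f(Y)-\mathbb Ef(Y)|>sT$ is exponentially small in $T$.

This applies to $T$ consecutive values of any fixed linear function of the errors and finitely many noise terms, since such a process has exponentially decaying autocovariances.

### 2.2 Data Packets with Disrupted Identities

At time $k$ the center receives the *frame* $(\hat x_{k,g_k(1)},\dots,\hat x_{k,g_k(N)})$, where $g_k$ is an unknown permutation. We consider two models.

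- *Prior $\alpha$*, as in [1]: the $g_k$ are i.i.d. with law $\alpha$, independent of everything else.
- *Arbitrary arrangements*: $g_k$ may depend on $\mathcal F_k$ and on independent randomness.

The center knows the system matrices. Its data $\mathcal I_k$ consist of the frames and its private measurements and estimates up to time $k$. Any estimate $\tilde x_k$ based on $\mathcal I_k$ satisfies

$$\mathbb E[(x_k-\tilde x_k)(x_k-\tilde x_k)^\top]=P_c+\mathbb E[(\tilde x_k-\hat x_{k,c})(\tilde x_k-\hat x_{k,c})^\top]. \tag{6}$$

We call $\mathcal E_k(\tilde x)=\mathbb E\|\tilde x_k-\hat x_{k,c}\|^2$ the *excess error*. Its minimum over all estimators under the prior $\alpha$ is $\mathcal E_k^\star(\alpha)$.

Let $V_i$ be the range of $K_i$. Sensor $i\ge1$ is *traceable* if $AV_i\not\subseteq V_i$. Sensors $i,j\ge1$ are *confusable*, written $i\sim j$, if $i=j$, or if $V_i=V_j$ and $AV_i\subseteq V_i$. We need two groups of permutations:

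- $\mathcal S$ consists of those $\sigma$ with $\sigma(i)\sim i$ for all $i$;
- $\mathcal H$ consists of those $h$ that move only traceable sensors and satisfy $P_{h(i)}=P_i$ for all $i$.

They move disjoint sets of sensors, so they commute. Define

$$\delta=\max_{i\sim j}\|P_i-P_j\|,\qquad 
\delta_\alpha=\max_{\substack{\alpha(g)\alpha(g')>0\\ g'\in\mathcal Sg}}\ \max_p\|P_{g(p)}-P_{g'(p)}\|. \tag{7}$$

Then $\delta_\alpha\le\delta$, with equality if all arrangements have positive probability.

### 2.3 Problems of Interest

1. When can the excess error tend to zero, and can this be achieved efficiently?
2. When it cannot, how large is the unavoidable loss?
3. Can an estimator with finite memory approach the minimum error?

## 3 Fusion Estimation without Prior Information

Throughout this section the arrangements are arbitrary.

### 3.1 Recovering Identities

Put $D_t^{ij}=\hat x_{t,i}-A\hat x_{t-1,j}$. This equals $w_{t-1}+Ae_{t-1,j}-e_{t,i}$, so it is a stationary centered Gaussian process.

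**Lemma 3.1.** *Almost surely, for all $i,j,l\ge1$:*

*(a) if $i\sim j$, then $\hat x_{t,i}-\hat x_{t,j}\in V_i$ for all $t\ge0$;*

*(b) for $t\ge1$, $D_t^{ii}\in V_i$, and $D_t^{ij}\in V_l$ implies $V_i\subseteq V_l$;*

*(c) if $i$ is traceable and $t\ge2$, then $D_t^{ij}\in V_i$ only for $j=i$.*

**Proof.** (a) Let $i\ne j$. The matrices $A$, $F_i$ and $F_j$ induce the same map on $\mathbb R^n/V_i$, and this map is stable. Modulo $V_i$, the stationary process $\hat x_{t,i}-\hat x_{t,j}$ evolves by this map with no input. It is therefore zero.

(b) By (3), $D_t^{ii}=K_i(y_{t,i}-C_iA\hat x_{t-1,i})\in V_i$. Moreover, $D_t^{ij}$ is $K_iv_{t,i}$ plus a term independent of $v_{t,i}$. If $V_i\not\subseteq V_l$, it lies in $V_l$ with probability zero.

(c) Modulo $V_i$ we have $D_t^{ij}=A(\hat x_{t-1,i}-\hat x_{t-1,j})$. For $j\neq i$, this is $AK_iv_{t-1,i}$ plus an independent term, and $AV_i\not\subseteq V_i$. ∎

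The lemma reveals the subspace of each packet and joins the packets of a traceable sensor into a track. To tell tracks with the same subspace apart, we use the private sensor. Let $\mathcal O$ be the observability matrix of $(A,C_0)$, and put

$$r_t=\mathcal O^+[y_{t,0}^\top,\dots,y_{t+n-1,0}^\top]^\top=x_t+\zeta_t.$$

The term $\zeta_t$ involves only $w_s$ and $v_{s,0}$ with $s\ge t$, and it has a known covariance $\Xi$. It is independent of $e_{t,i}$ for $i\ge1$. Hence $r_t-\hat x_{t,i}$ has covariance $P_i+\Xi$.

**Algorithm 1** (labelling frames $1,\dots,k$).

1. For each packet $z$ of frame $t\ge1$, let $V(z)$ be the smallest of $V_1,\dots,V_N$ that contains $z-Az'$ for some packet $z'$ of frame $t-1$.
2. If $V(z)$ is not $A$-invariant and $t\ge2$, link $z$ to the packet $z'$ of frame $t-1$ with $z-Az'\in V(z)$.
3. For each invariant $V$, give the labels $i$ with $V_i=V$, in any order, to the packets with $V(z)=V$ in each frame.
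4. For each track $(z_t)$ formed in Step 2, compute
$$\hat P=\frac1{k-n+1}\sum_{t=1}^{k-n+1}(r_t-z_t)(r_t-z_t)^\top-\Xi. \tag{8}$$
For each non-invariant $V$, assign the labels $i$ with $V_i=V$ to the tracks with this subspace, minimizing the sum of the distances $\|\hat P-P_i\|$.

If $k<n$ or a step cannot be carried out, any labelling is used. Let $\hat g_{t|k}$ be the arrangement assigned to frame $t$.

**Lemma 3.2.** *With probability at least $1-\kappa\rho^k$, there is $h\in\mathcal H$ such that $\hat g_{t|k}\in\mathcal Shg_t$ for all $1\le t\le k$.*

**Proof.** By Lemma 3.1, Step 1 finds the sender's subspace and Step 2 finds the true tracks. Step 3 therefore errs only by an element of $\mathcal S$.

If all $P_i$ are equal, we are done. Otherwise let $\lambda$ be the smallest nonzero value of $\|P_i-P_j\|$. By (G), with probability at least $1-\kappa\rho^k$, each $\hat P$ is at distance less than $\lambda/(2N)$ from its sender's covariance. The true assignment then costs less than $\lambda/2$. An assignment that gives some track a different covariance costs more than $\lambda/2$. So Step 4 errs only by an element of $\mathcal H$. ∎

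### 3.2 A Recursive Approach

Let $z_{k,i}$ be the packet labelled $i$ by $\hat g_{k|k}$, with any labelling at $k=0$. Put $z_{k,0}=\hat x_{k,0}$. Starting from $\tilde x_0=\hat x_{0,0}$, compute

$$\tilde x_k=F_c\tilde x_{k-1}+\sum_{i=0}^NM_i(z_{k,i}-F_iz_{k-1,i}). \tag{9}$$

One step needs at most $N^3$ membership tests, an update of the running sums (8), and a linear assignment. The number of arithmetic operations is polynomial in $n$ and $N$ and does not grow with $k$.

**Theorem 3.3.** *For arbitrary arrangements, the estimator (9) satisfies*

$$\mathcal E_k(\tilde x)\le\kappa_2\delta^2+\kappa\rho^k. \tag{10}$$

*If $\delta=0$, its error matrix converges exponentially to $P_c$.*

**Proof.** Write $z_{t,i}=\hat x_{t,\pi_t(i)}$ and $\Lambda_t=\max_i\|P_i-P_{\pi_t(i)}\|$. Since $\sum_i(M_i-M_{\pi_t(i)})=0$,

$$\sum_{i=1}^NM_i(z_{t,i}-\hat x_{t,i})=\sum_{i=1}^N(M_{\pi_t(i)}-M_i)\theta_{t,\pi_t(i)}.$$

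The same identity holds with $M_iF_i$ in place of $M_i$. Now $M_i=P_cP_i^{-1}$ and $M_iF_i=P_c(AP_iA^\top+Q)^{-1}A$. Thus both sums have norm at most $\kappa'\Lambda_t\|\theta_t\|$. Subtracting (5) from (9) gives, with a uniform $\rho_c<1$,

$$\|\tilde x_k-\hat x_{k,c}\|\le\kappa'\rho_c^k\|\tilde x_0-\hat x_{0,c}\|+\kappa'\sum_{t=0}^k\rho_c^{k-t}\Lambda_t\|\theta_t\|. \tag{11}$$

The variable $\Lambda_t$ is bounded. By Lemma 3.2, it exceeds $\delta$ with probability at most $\kappa\rho^t$. The Cauchy–Schwarz inequality gives $\mathbb E[\Lambda_t^2\|\theta_t\|^2]\le\kappa'\delta^2+\kappa\rho^t$. Minkowski's inequality applied to (11) proves (10), and (6) gives the last claim. ∎

### 3.3 Inexact Packets

Membership in a subspace is an exact test, but the method tolerates rounding. In this subsection only, each received packet may differ from the transmitted one by at most $\epsilon$ in norm. The perturbation may depend on $\mathcal F_k$ and on independent randomness.

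**Theorem 3.4.** *Let $0<\epsilon\le1/2$ be known.*

*(a) If $\delta=0$, a modification of Algorithm 1 gives $\mathcal E_k(\tilde x)\le\kappa(\epsilon\log(1/\epsilon)+\rho^k)$.*

*(b) If $V_i\not\subseteq V_j$ for all distinct $i,j\ge1$, another gives $\mathcal E_k(\tilde x)\le\kappa(\epsilon^2+\rho^k)$.*

**Proof.** Replace each membership test by the test that the distance to the subspace is at most $\tau=(1+\|A\|)\epsilon$. The perturbations add $\kappa\epsilon$ to the right side of (11). That bound holds for any labelling, so we may assume that $\epsilon$ is small.

Let $(Y,\xi)$ be centered Gaussian, where $\xi\in\mathbb R^\nu$ has a fixed nonsingular covariance. Regressing $Y$ on $\xi$ shows that

$$\mathbb E\big[\|Y\|^2\mathbf 1\{\|\xi\|_\infty\le2\tau\}\big]\le\kappa\epsilon^\nu\,\mathbb E\|Y\|^2. \tag{12}$$

(a) Run Algorithm 1 on the last $\min(k,T)+1$ frames. Consider the projection of $D_t^{ij}$ on $V_l^\perp$. If it vanishes almost surely, both the exact and the new test accept. Otherwise the exact test almost surely rejects, and the new test accepts only if a fixed nondegenerate component of the projection has modulus at most $2\tau$. So all tests in the window agree outside at most $N^3T$ events of the form (12) with $\nu=1$.

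The perturbations change (8) by at most $\kappa\epsilon$ times one plus the window average of $\|r_t-\hat x_{t,i}\|^2$. By (G), the proof of Lemma 3.2 still applies with half the margin. Hence

$$\mathbb E[\Lambda_t^2\|\theta_t\|^2]\le\kappa(T\epsilon+\rho^{\min(t,T)}).$$

Take $T=\lceil\log\epsilon/\log\rho\rceil$ and use (11).

(b) Join a packet $z$ to a label $l$ if $z-Az'$ passes the test for $V_l$ for some packet $z'$ of the previous frame. Use any perfect matching; the true labelling is one.

A wrong matching gives two distinct sensors $i,i'$ wrong labels $l,l'$. Fix unit vectors $q\perp V_l$ and $q'\perp V_{l'}$ with $K_i^\top q\ne0$ and $K_{i'}^\top q'\ne0$. For some $j,j'$, both entries of $\xi=(q^\top D_t^{ij},\,q'^\top D_t^{i'j'})$ then have modulus at most $2\tau$. The independent noises $v_{t,i}$ and $v_{t,i'}$ make the covariance of $\xi$ nonsingular. Summing (12) with $\nu=2$ over the index choices gives $\mathbb E[\Lambda_t^2\|\theta_t\|^2]\le\kappa\epsilon^2$ for $t\ge1$. Apply (11). ∎

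## 4 Fusion Estimation with Prior Information

Packets are again exact, and the arrangements have a known prior $\alpha$, which may have zero entries.

### 4.1 A Windowed Bayesian Approach

Fix $1\le T\le k$ and renumber the times $k-T,\dots,k$ as $0,\dots,T$. Put $d_t=\hat x_{t,0}-A\hat x_{t-1,0}$.

Let $\gamma=(\gamma_1,\dots,\gamma_T)$ be a hypothesis on the arrangements. Let $\vartheta_{t,i}$ be $\hat x_{t,0}$ minus the packet that $\gamma_t$ labels $i$, and put $\vartheta_{t,0}=0$. Given initial values $(u_0,\vartheta_0)$, define

$$\eta_{t,i}=d_t-\vartheta_{t,i}+F_i\vartheta_{t-1,i}-K_iC_iAu_{t-1},\qquad u_t=Au_{t-1}-d_t+\sum_{i=0}^NM_i\eta_{t,i}. \tag{13}$$

After substituting $\eta_{t,i}$, the coefficient of $u_{t-1}$ in $u_t$ is $F_c$. For the true arrangements and the true initial values $(\hat x_{0,c}-\hat x_{0,0},\theta_0)$, equations (3) and (5) give

$$u_t=\hat x_{t,c}-\hat x_{t,0},\qquad \eta_{t,i}=K_i(y_{t,i}-C_iA\hat x_{t-1,c}).$$

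The stacked vectors $\eta_t$ are then i.i.d. Gaussian innovations. Their covariance $\Sigma$ has range $V_0\times\dots\times V_N$.

Given a reference sequence $\bar g=(\bar g_t)$, put on $\prod_t\mathcal S\bar g_t$ the probability weights

$$\mu(\gamma)\propto\prod_{t=1}^T\alpha(\gamma_t)\exp\big(-\tfrac12\eta_t^\top\Sigma^+\eta_t\big). \tag{14}$$

Using **zero** initial values in (13), define

$$x[\bar g]=\hat x_{T,0}+\sum_\gamma\mu(\gamma)u_T(\gamma). \tag{15}$$

If all weights vanish, set $x[\bar g]=\hat x_{T,0}$. The sum has $|\mathcal S|^T$ terms.

The reference comes from Algorithm 1 applied to the window. If $\mathcal H$ is trivial, take $\bar g_t=\hat g_{t|T}$. Otherwise the prior may distinguish traceable sensors with equal covariances, and one more test is needed.

Let $\theta_t^*$ be $\theta_t$ in order of arrival. For $h\in\mathcal H$, consider the stationary process $O_t^h=(d_t,\theta_t^*,\mathcal Shg_t)$. Call $h$ *harmless* if $O^h$ and $O^{\rm id}$ have the same law. For each other $h$, fix offline a bounded Lipschitz function $f_h$ of finitely many consecutive terms whose means under the two laws differ. Call the absolute difference its gap.

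The center tries the references $\bar g_t=h'\hat g_{t|T}$ for $h'\in\mathcal H$. It keeps the first for which the window average of every $f_h$ along $(d_t,\theta_t^*,\mathcal S\bar g_t)$ is within half its gap of the mean under $O^{\rm id}$. If none passes, it takes $h'={\rm id}$. We write $x_k^{[T]}$ for the resulting estimate (15).

The next lemma controls the effect of the initial values. Its proof combines the Edwards–Sokal bond representation [13] with the exchange of two independent copies used in disagreement percolation [14]; see also [15].

**Lemma 4.1.** *On a product of $T$ finite sets, let*

$$\mu(\gamma)\propto\prod_{t=1}^T\psi_t(\gamma_t)\exp\Big(-\sum_{0\le s<t\le T}\Phi_{st}\Big)$$

*be a probability measure. Here $\psi_t\ge0$, $\Phi_{st}$ depends only on $(\gamma_s,\gamma_t)$, and $\Phi_{0t}$ depends only on $\gamma_t$. Obtain $\mu'$ by deleting the terms $\Phi_{0t}$. Put $\phi_{st}=\max|\Phi_{st}|$, and suppose that $\sum_{t-s=l}\phi_{st}\le LT\rho^l$ for all $l\ge1$.*

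*Let $T'=\lceil T/2\rceil$. Then the laws of $(\gamma_{T'},\dots,\gamma_T)$ under $\mu$ and $\mu'$ differ in total variation by at most $2\rho_1^T$, where $\rho_1<1$ depends only on $L$ and $\rho$.*

**Proof.** Write $e^{-\Phi_{st}}=e^{-\phi_{st}}(1+f_{st})$, where $0\le f_{st}\le e^{2\phi_{st}}-1$. Expanding the product shows that $\mu$ is the marginal of a law on pairs $(\gamma,\omega)$. Here $\omega$ is a set of bonds $(s,t)$, and the weight is $\prod_t\psi_t\prod_{(s,t)\in\omega}f_{st}$. Given $\gamma$, the bonds are present independently, with probabilities at most $1-e^{-2\phi_{st}}$. Let $(\gamma',\omega')$ be an independent sample of the same construction for $\mu'$.

A bond $(s,t)$ *crosses* $j$ if $s<j\le t$. A site $j\in\{1,\dots,T'\}$ is a *cut* if no bond of $\omega\cup\omega'$ crosses it. If a cut exists, exchange the two samples, including their bonds, from the first cut onward. This preserves $\omega\cup\omega'$ and the product weight, and it is an involution. The total variation distance is therefore at most the probability that no cut exists. By monotonicity, we may bound this probability with independent bonds of probabilities $1-e^{-4\phi_{st}}$.

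Site $j$ is uncrossed with probability $\exp(-4\sum_{s<j\le t}\phi_{st})$. By Jensen's inequality, the average of these probabilities over $j\le T'$ is at least

$$2\beta:=\exp\Big(-8L\sum_{l\ge1}l\rho^l\Big).$$

Choose an integer $\ell\ge1$ with $8L\sum_{l>\ell}\rho^{l/2}\le(\beta/4)\log(1/\rho)$.

Let $X$ count the sites $j\le T'$ crossed by no bond of length at most $\ell$. Then $\mathbb EX\ge2\beta T'$. The indicators within one residue class modulo $\ell$ are independent. Hölder's inequality over the classes and Hoeffding's lemma [12] give

$$\Pr(X\le\beta T')\le e^{-2\beta^2T'/\ell}.$$

Let $Y$ be the total length of the bonds longer than $\ell$. Then

$$\mathbb E\rho^{-Y/2}\le\exp\Big(4LT\sum_{l>\ell}\rho^{l/2}\Big)\le\rho^{-\beta T'/4},$$

so $\Pr(Y\ge\beta T')\le\rho^{\beta T'/4}$. A cut exists whenever $X>Y$, which proves the lemma. ∎

**Theorem 4.2.** *For every prior $\alpha$ and all $k\ge T\ge1$,*

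$$\mathcal E_k(x^{[T]})\le\mathcal E_k^\star(\alpha)+\kappa\rho^T. \tag{16}$$

**Proof.** In the renumbered time, let $\mathcal G$ be generated by $\mathcal I_T$, by $\mathcal F_0$, by all arrangements up to time $0$, and by the cosets $\mathcal Sg_1,\dots,\mathcal Sg_T$. Put $x^{\mathcal G}=\mathbb E[\hat x_{T,c}|\mathcal G]$. Then $\mathcal E(x^{\mathcal G})\le\mathcal E_k^\star(\alpha)$, and every $\mathcal G$-measurable estimate $x$ satisfies

$$\mathcal E(x)=\mathcal E(x^{\mathcal G})+\mathbb E\|x-x^{\mathcal G}\|^2. \tag{17}$$

It suffices to prove that $\mathbb E\|x^{[T]}-x^{\mathcal G}\|^2\le\kappa\rho^T$.

*Step 1: the posterior given $\mathcal G$.* Given $\mathcal F_0$, the labelled estimates $(\hat x_{t,i})$, with $1\le t\le T$ and $0\le i\le N$, lie in the affine space

$$\mathcal B=\{z:\ z_{t,i}-Az_{t-1,i}\in V_i\},\qquad z_{0,i}=\hat x_{0,i}.$$

With the true initial values, (13) is an affine bijection from $\mathcal B$ onto the support of $(\eta_1,\dots,\eta_T)$. The density on $\mathcal B$ is thus proportional to $\exp(-\frac12\sum_t\eta_t^\top\Sigma^+\eta_t)$.

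If $V_i$ is invariant, the constraints on sensor $i$ say that $z_{t,i}\in A^t\hat x_{0,i}+V_i$. By Lemma 3.1(a), this coset is shared by all sensors confusable with $i$. Hence permuting each frame by an element of $\mathcal S$ is an isometry of $\mathcal B$.

Since $K_0$ is injective, the private measurements add nothing to the private estimates. Bayes' formula now shows that the posterior of $(g_t)$ is (14), with $\bar g=g$ and the true initial values. So $x^{\mathcal G}$ is (15) computed with those values.

*Step 2: removing the initial values.* Let $b_0$ be the norm of the true initial values, and let $b_t=\|(d_t,\theta_t)\|$ for $t\ge1$. Note that $\|(d_t,\vartheta_t)\|=b_t$ under every hypothesis.

The vectors $u_t$ and $\eta_t$ are linear in the data of times $s\le t$, with coefficients of norm at most $\kappa\rho^{t-s}$. Expanding the quadratic forms puts (14) in the form of Lemma 4.1, with

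$$\phi_{st}\le\kappa\rho^{t-s}b_sb_t\le\kappa\rho^{t-s}(b_s^2+b_t^2).$$

The factor $\alpha(\gamma_t)$ and the diagonal terms go into $\psi_t$. Setting the initial values to zero deletes exactly the terms $\Phi_{0t}$ and a constant.

By (G), $\sum_{t=0}^Tb_t^2\le\kappa T$ outside an event of exponentially small probability. When this holds, Lemma 4.1 gives

$$\|x[g]-x^{\mathcal G}\|\le\kappa\sum_{t<T'}\rho^{T-t}b_t+\kappa\rho_1^T\sum_{t\ge T'}\rho^{T-t}b_t.$$

In all cases, $x^{\mathcal G}$ and every $x[\bar g]$ are within $\kappa\sum_t\rho^{T-t}b_t$ of $\hat x_{T,0}$. This quantity has a bounded fourth moment. By the Cauchy–Schwarz inequality, events of exponentially small probability therefore contribute exponentially small errors. We obtain $\mathbb E\|x[g]-x^{\mathcal G}\|^2\le\kappa\rho^T$.

*Step 3: harmless references are equally good.* We show that the law of $O^h$ determines the joint law of $(e_{T,0},O^h_1,\dots,O_T^h)$. This is an observability argument in the spirit of [16]. Put

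$$e^-=x_T-A\hat x_{T-1,0},\qquad O^-=\big(O_1^h,\dots,O_{T-1}^h,\ (\theta^*_{T,p}-d_T)_p,\ \mathcal Shg_T\big).$$

The pair $(e^-,O^-)$ is independent of $(v_{T,0},\zeta_T)$. The private innovation at time $t$ is $K_0^+d_t$. It follows that

$$e^-+\zeta_T=r_T-A\hat x_{T-1,0}$$

is a fixed linear function of $d_T,\dots,d_{T+n-1}$. So the law of $O^h$ determines that of $(e^-+\zeta_T,O^-)$. The characteristic function of $\zeta_T$ never vanishes, so it also determines the law of $(e^-,O^-)$. Finally, $d_T=K_0(C_0e^-+v_{T,0})$ and $e_{T,0}=e^--d_T$, which proves the claim.

The error $x_T-x[hg]$ is the same function of $(e_{T,0},O^h_1,\dots,O_T^h)$ for every $h$. If $h$ is harmless, $x[hg]$ and $x[g]$ thus have the same mean square error. Both are $\mathcal G$-measurable, so (17) and Step 2 give $\mathbb E\|x[hg]-x^{\mathcal G}\|^2\le\kappa\rho^T$.

*Step 4: the selected reference is harmless.* On the event of Lemma 3.2, the tested coset sequences are exactly $(\mathcal Shg_t)_t$ for $h\in\mathcal H$.

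Given the arrangements, each tested average concentrates by (G). Its conditional mean is a function of the i.i.d. arrangements that changes by at most $\kappa/T$ when one of them changes. It therefore concentrates by McDiarmid's inequality [12].

With probability at least $1-\kappa\rho^T$, every average is within a third of the relevant gap of its own mean. Then the identity passes and every $h$ that is not harmless fails. Summing the bound of Step 3 over the harmless $h$, and treating the exceptional event as in Step 2, completes the proof. ∎

### 4.2 The Minimum Estimation Error

We can now state the main result. Let $\alpha_{\min}$ be the smallest positive value of $\alpha$.

**Theorem 4.3.** *For every system of Section 2, every prior $\alpha$ and all $k\ge1$,*

$$\kappa_1\alpha_{\min}\delta_\alpha^2\ \le\ \mathcal E_k^\star(\alpha)\ \le\ \kappa_2\delta_\alpha^2+\kappa\rho^k. \tag{18}$$

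*Consequently, some estimator has an error matrix converging to $P_c$ under the prior $\alpha$ if and only if $\delta_\alpha=0$. Some estimator has this property for arbitrary arrangements if and only if $\delta=0$.*

**Proof.** *Upper bound.* Take $T=k$ in the previous proof. It shows that $\mathcal E_k^\star(\alpha)\le\mathcal E(x^{\mathcal G})+\kappa\rho^k$. An estimator that knows $\mathcal G$ can run (9) from the true initial values, using any $\gamma_t\in\mathcal Sg_t$ with $\alpha(\gamma_t)>0$. Then $\Lambda_t\le\delta_\alpha$, and (11) gives $\mathcal E(x^{\mathcal G})\le\kappa_2\delta_\alpha^2$.

*Lower bound.* Assume $\delta_\alpha>0$, and let $g$ and $g'=\sigma g$ attain the maximum in (7). Reveal to the estimator $\mathcal F_{k-1}$, all earlier arrangements, $x_k$ and $y_{k,0}$. This can only lower the minimum of $\mathbb E\|\tilde x_k-\hat x_{k,c}\|^2$.

Given these data, $Z=(\hat x_{k,1},\dots,\hat x_{k,N})$ has independent Gaussian blocks, with means $a_i=\hat x_{k,i}-K_iv_{k,i}$ and covariances $K_iR_iK_i^\top$. Let $\varphi$ be its density on $\mathcal A=\prod_i(a_i+V_i)$. Define $Z'$ by $Z'_{\sigma(i)}=Z_i$. By Lemma 3.1(a), $Z\mapsto Z'$ is an isometry of $\mathcal A$.

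The outcomes $(g,Z)$ and $(g',Z')$ produce the same frame. By (5), their centralized estimates differ by

$$\Theta(Z)=\sum_{i=1}^N(M_i-M_{\sigma(i)})Z_i.$$

For any estimate, the sum of its squared distances from these two values is at least $\frac12\|\Theta(Z)\|^2$. Hence

$$\mathcal E_k^\star(\alpha)\ge\frac{\alpha_{\min}}2\,\mathbb E\int_{\mathcal A}\min\{\varphi(Z),\varphi(Z')\}\,\|\Theta(Z)\|^2\,dZ. \tag{19}$$

The differences $a_i-a_j$ have uniformly bounded second moments. With probability at least $1/2$, they are all bounded by a uniform constant. On that event, both densities in (19) are bounded below by a uniform constant on the unit ball of $\mathcal A$ centered at $a$.

Let $B_i$ have orthonormal columns spanning $V_i$. Write $\Theta(Z)=\Theta(a)+\Theta(Z-a)$ and integrate over this ball. The cross term vanishes by symmetry, which leaves

$$\mathcal E_k^\star(\alpha)\ge\frac{\alpha_{\min}}{\kappa'}\sum_i\|(M_i-M_{\sigma(i)})B_i\|_{\rm F}^2.$$

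It remains to prove that

$$\|P_i-P_j\|\le\kappa'\|(M_i-M_j)B_i\|\qquad\text{whenever } i\sim j. \tag{20}$$

Put $\Delta=P_i-P_j$, $B=B_i$ and $\Pi=P_i^{-1}B(B^\top P_i^{-1}B)^{-1}B^\top$. By Lemma 3.1(a), $e_{k,i}$ and $e_{k,j}$ have the same projection on $V_i^\perp$. So $\Delta$ vanishes as a bilinear form on $V_i^\perp$. Since $B^\top(I-\Pi)=0$, we get $(I-\Pi)^\top\Delta(I-\Pi)=0$, and therefore

$$\Delta=\Delta\Pi+(\Delta\Pi)^\top(I-\Pi).$$

Moreover, $\Delta P_i^{-1}B=-P_jP_c^{-1}(M_i-M_j)B$. These two identities give (20), and hence (18).

The first equivalence follows from (18) and (6). For the second, use Theorem 3.3 when $\delta=0$ and the uniform prior when $\delta>0$. ∎

**Remark 4.4.** The center can reshuffle each frame uniformly at random, which turns arbitrary arrangements into the uniform prior. The minimax excess error is therefore $\mathcal E_k^\star(\text{uniform})$, and the window estimator approaches it. By (10) and (18), the cheaper estimator (9) attains its asymptotic order $\delta^2$.

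### 4.3 Analysis and Comparison

As in [1], assume here that $\Psi=\operatorname{Cov}(\theta_k)>0$. Put $\tilde\Psi=\mathbb E[\theta_ke_{k,0}^\top]$. With known identities, the minimum-variance linear fusion rule is $\hat x_{k,0}-W\theta_k$, where $W=-\tilde\Psi^\top\Psi^{-1}$. Its error covariance $\bar P=P_0-W\Psi W^\top$ is the "Oracle" benchmark of [1]. The Bayesian rule of [1] can be written as $\hat x_{k,0}-W\,\mathbb E[\theta_k|\theta_k^*]$.

**Proposition 4.5.** *For every prior,*

$$P_c\le\bar P\le P^B\le P_0,\qquad \operatorname{Tr}P_c+\mathcal E_k^\star(\alpha)\le\operatorname{Tr}P^B.$$

*If all arrangements have positive probability, then $P^B=\bar P$ only when the $N$ blocks of $W$ are equal.*

**Proof.** The residual $e_{k,0}+W\theta_k$ is independent of $(\theta_k,g_k)$. Therefore

$$P^B=\bar P+W\,\mathbb E[\operatorname{Cov}(\theta_k|\theta_k^*)]\,W^\top,$$

and the expectation lies between $0$ and $\Psi$. The remaining inequalities follow from (6) and the definition of $\mathcal E_k^\star$.

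If every arrangement has positive prior probability, it also has positive posterior probability. Then $P^B=\bar P$ forces $W\theta$ to be invariant under all block permutations of $\theta$, so the blocks of $W$ are equal. ∎

Thus, when $\delta=0$, the estimator (9) asymptotically does at least as well as the Oracle of [1], although it knows neither the identities nor their prior. When $\delta>0$, we do not claim that (9) outperforms the rule of [1]. In every case, however, the window estimator has mean square error at most $\operatorname{Tr}P^B+\kappa\rho^T$.

## 5 Examples

**The aircraft model of [1].** Here

$$A=\begin{bmatrix}0.992&0.030&-0.003&-0.977\\0.025&0.684&1.847&-0.041\\0.054&-0.100&0.381&-0.025\\0.003&-0.006&0.068&0.999\end{bmatrix},$$

and all sensors are scalar. Direct expansion gives

$$\det((1+s)I-A)=s^2(s+0.472)^2+0.16974s^2+0.006042582s+0.001414747282.$$

The last three terms form a quadratic with negative discriminant. So $A$ has no real eigenvalue and no invariant line. Every sensor is traceable, and $\delta=0$.

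The greedy rule is reported in [1] to recover 92.12% of the arrangements. Algorithm 1 links the packets correctly with probability one, and the error matrix of (9) converges exponentially to $P_c$. The same holds for any number of observable scalar sensors on this plant.

**A scalar system.** Let $n=1$, $A=0$ and $Q=C_i=R_i=1$. All remote sensors are confusable, but $\delta=0$. Here $\hat x_{k,i}=y_{k,i}/2$, so

$$P^B=\bar P=\frac{N+2}{4(N+1)},\qquad P_c=\frac1{N+2}.$$

The error of the rule of [1] exceeds the limit attained by (9) by a factor larger than $N/4$. If $N\ge2$ and $R_1$ is changed, then $\delta>0$. By Theorem 4.3, no estimator then reaches $P_c$ under a prior of full support.

## 6 Conclusion

In the steady-state model of [1], with exact packets in arbitrary order, the loss of identities has no asymptotic cost precisely when confusable sensors have equal error covariances. In that case a recursive algorithm reaches the centralized Kalman filter. Under any known i.i.d. prior, the least asymptotic loss is quadratic in the mismatch $\delta_\alpha$, and a window estimator approaches the minimum error exponentially fast.

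The cost of that estimator is exponential in the window length when distinct confusable sensors exist. Reducing this cost, and extending the characterization to packet loss, remain open.
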